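\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}

\begin{document}

\title{\textbf{An elementary proof of almost global stability for a tilt estimator of a 3D non-rigid pendulum}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Benallegue, Benallegue and Chitour for their tilt observer, under their assumptions of exact measurements and positive gains with $\beta g_0<\alpha^2$. The usual proof of almost global convergence linearizes at the undesired equilibrium and relies on a stable manifold theorem. We replace both steps by the second derivative test for one scalar function. This also yields an explicit open dense set of convergence: the errors tend to zero whenever the initial velocity error, the initial tilt error and the vertical are not coplanar. The guaranteed domain of attraction and the local exponential estimate of the original work are recovered as well.
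\end{abstract}

\section{Introduction}

A robot standing on a fixed contact point behaves as an articulated pendulum whose pivot carries no sensor. To keep its balance it has to infer its tilt from inertial measurements. Benallegue, Benallegue and Chitour~\cite{BBC} designed an observer for this task, related to the velocity-aided observers of Hua \emph{et al.}~\cite{Hua}. Their main theorem says that, under a condition on the gains, the estimation error converges to one of two equilibria, and converges to zero for an open dense set of initial values.

The last assertion is the delicate one. The proof in~\cite{BBC} ends with a positive eigenvalue of the linearization at the undesired equilibrium. The passage from this eigenvalue to a dense domain of attraction is left implicit, and is normally supplied by a stable manifold theorem.

In this paper we prove the whole theorem, under the same gain condition, (i) without linearization or eigenvalues, (ii) without invariant manifolds, and (iii) with an explicit open dense set. The key observation is that an error trajectory tending to the undesired equilibrium lies in a fixed vertical plane. We keep the Lyapunov function of~\cite{BBC} and compute its derivative as a difference of squares. Apart from calculus, the proof uses only existence, uniqueness and continuous dependence for ordinary differential equations.

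Sections~\ref{sec:problem} and~\ref{sec:estimator} recall the model and the observer. Section~\ref{sec:stability} contains the theorem and its proof, and depends only on the error equation~(\ref{eq:error}). Section~\ref{sec:discussion} compares the argument with earlier work.

\section{Problem statement}\label{sec:problem}

The setting and notation are those of~\cite{BBC}. We write $S(x)y=x\times y$, and $\mathbb{S}^2$ for the unit sphere of $\mathbb{R}^3$. Gravity is $-g_0e_z$, with $g_0>0$ and $e_z\in\mathbb{S}^2$.

The robot turns about a ball joint at the origin. An unknown rotation $R_c$ maps its control frame to the world frame. The joint encoders give the position ${}^cp_s$ and orientation ${}^cR_s$ of an inertial sensor in the control frame, together with the velocities ${}^c\dot p_s$ and ${}^c\omega_s$. In the world frame the sensor has position $p_s=R_c\,{}^cp_s$, orientation $R_s=R_c\,{}^cR_s$ and angular velocity $\omega_s$. Its accelerometer and gyrometer read
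\begin{equation}
y_a=R_s^T(g_0e_z+\ddot p_s),\qquad y_g=R_s^T\omega_s .
\end{equation}
All these data are assumed exact. The quantity to be estimated is the tilt $R_c^Te_z$.

\section{State estimator}\label{sec:estimator}

\subsection{State definition}

The known signal $y_1={}^cR_s\,y_g-{}^c\omega_s$ satisfies $\dot R_c=R_cS(y_1)$. The states are $x_1=-R_c^T\dot p_s$ and $x_2=R_c^Te_z$. The first is available, because $x_1=S({}^cp_s)y_1-{}^c\dot p_s$. Differentiation gives
\begin{equation}
\begin{cases}
\dot x_1=-S(y_1)x_1+g_0x_2-{}^cR_s\,y_a,\\
\dot x_2=-S(y_1)x_2 .
\end{cases}
\end{equation}

\subsection{State observer and error dynamics}

With gains $\alpha,\beta>0$ and errors $\tilde x_i=x_i-\hat x_i$, the observer of~\cite{BBC} is
\begin{equation}
\begin{cases}
\dot{\hat x}_1=-S(y_1)\hat x_1+g_0\hat x_2-{}^cR_s\,y_a+\alpha\tilde x_1,\\
\dot{\hat x}_2=-S\big(y_1-\beta S(\hat x_2)\tilde x_1\big)\hat x_2,
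\end{cases}
\end{equation}
where $\hat x_2(0)\in\mathbb{S}^2$. The errors in the world frame, $z_i=R_c\tilde x_i$, obey
\begin{equation}\label{eq:error}
\begin{cases}
\dot z_1=-\alpha z_1+g_0z_2,\\
\dot z_2=\beta S^2(e_z-z_2)z_1 .
\end{cases}
\end{equation}
Since $\dot z_2$ is orthogonal to $e_z-z_2$, this is a smooth autonomous system for $\xi=(z_1,z_2)$ on
\[
\varUpsilon=\mathbb{R}^3\times\{z_2\in\mathbb{R}^3\mid e_z-z_2\in\mathbb{S}^2\}.
\]

\section{Stability analysis}\label{sec:stability}

\subsection{Asymptotic stability}

Following~\cite{BBC}, we use the positive definite quadratic form
\begin{equation}
V=\tfrac12\|\alpha z_1-g_0z_2\|^2+\tfrac12g_0^2\|z_2\|^2 .
\end{equation}
The next statement is Theorem~1 of~\cite{BBC}, with the set in item~4 made explicit.

\begin{thm}\label{thm:main}
Let $\alpha,\beta,g_0>0$ satisfy $\beta g_0<\alpha^2$. Then system~(\ref{eq:error}) on $\varUpsilon$ has the following properties.
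\begin{enumerate}
\item Its equilibria are exactly the origin and $\xi^*=(\frac{2g_0}{\alpha}e_z,2e_z)$.
\item Every trajectory converges to the origin or to $\xi^*$.
\item The origin is asymptotically stable and attracts every point of
\[
V_c=\{\xi\in\varUpsilon\mid V(\xi)<2g_0^2\}.
\]
\item The origin attracts every point of
\[
\varUpsilon_0=\{\xi\in\varUpsilon\mid\det(e_z,z_1,z_2)\neq0\},
\]
and this set is open, dense and of full measure in $\varUpsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $u=e_z-z_2$, $w=\alpha z_1-g_0z_2$ and $k=\beta g_0/\alpha<\alpha$. The matrix $P=-S^2(u)=I-uu^T$ is the orthogonal projection onto $u^\perp$. As $Pz_2=Pe_z$, system~(\ref{eq:error}) reads
\begin{equation}\label{eq:short}
\dot z_1=-w,\quad \dot z_2=-\beta Pz_1=-\tfrac{\beta}{\alpha}P(w+g_0e_z).
\end{equation}
From $\|u\|=1$ we get $\frac12\|z_2\|^2=e_z^Tz_2$, so $V=\frac12\|w\|^2+g_0^2e_z^Tz_2$. Using $\dot w=-\alpha w-g_0\dot z_2$, we find
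\begin{align}
\dot V&=-\alpha\|w\|^2+k\,(w-g_0e_z)^TP(w+g_0e_z)\nonumber\\
&=-\alpha\|w\|^2+k\|Pw\|^2-kg_0^2\|Pe_z\|^2\label{eq:identity}\\
&\le-(\alpha-k)\|w\|^2-kg_0^2\|Pe_z\|^2 .\label{eq:decay}
\end{align}
Hence $\dot V<0$ unless $w=0$ and $u=\pm e_z$, that is, unless $\xi\in\{0,\xi^*\}$.

\smallskip\noindent
1) Both points are equilibria by~(\ref{eq:short}). There is no other, since $\dot V$ vanishes at an equilibrium.

\smallskip\noindent
2) The sublevel sets of $V$ are compact. Each trajectory is therefore bounded and defined for all $t\ge0$, and $V$ decreases along it to a limit $\ell$. Let $\eta$ be a limit point of the trajectory as $t\to\infty$. By continuous dependence, $V\equiv\ell$ on the solution issued from $\eta$, so $\eta\in\{0,\xi^*\}$. Since $V(0)=0$ and $V(\xi^*)=2g_0^2$, the value $\ell$ determines $\eta$. A bounded trajectory with a single limit point converges.

\smallskip\noindent
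3) The origin is stable because $\sqrt V$ is a norm that does not increase along trajectories. A trajectory starting in the neighborhood $V_c$ has $\ell<V(\xi^*)$, so it tends to the origin.

\smallskip\noindent
4) The set $\varUpsilon_0$ is open. For each $z_2$ other than the two poles $0$ and $2e_z$, it omits only a plane of values of $z_1$. It is therefore dense and of full measure. By item~2, it remains to show that a trajectory tending to $\xi^*$ starts outside $\varUpsilon_0$.

Along such a trajectory, $m=-u^Tz_1$ tends to $2g_0/\alpha$. Fix $t_0\ge0$ such that $\alpha m>g_0$ on $[t_0,\infty)$, and choose a unit vector $a$ orthogonal to both $e_z$ and $z_1(t_0)$. Set $r_i=a^Tz_i$. Since $Pz_1=z_1+mu$ and $a^Tu=-r_2$, we have for all $t\ge0$
\begin{equation}\label{eq:scalar}
\dot r_1=-\alpha r_1+g_0r_2,\qquad \dot r_2=\beta(mr_2-r_1).
\end{equation}
Moreover $r_1(t_0)=0$, and $r_1(t)\to\frac{2g_0}{\alpha}a^Te_z=0$ as $t\to\infty$.

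Suppose that $r_1$ is not identically zero on $[t_0,\infty)$. After replacing $a$ by $-a$ if necessary, $r_1$ attains a positive maximum over this interval at some time $t>t_0$. At that time $\dot r_1=0$, so $g_0r_2=\alpha r_1$ and
\begin{equation}\label{eq:max}
\ddot r_1=g_0\dot r_2=\beta(\alpha m-g_0)\,r_1>0,
\end{equation}
which is impossible at a maximum.

Thus $r_1$ vanishes on $[t_0,\infty)$, and so does $r_2$ by the first equation of~(\ref{eq:scalar}). Along the given trajectory, (\ref{eq:scalar}) is a homogeneous linear system with continuous coefficients, so uniqueness gives $r_1=r_2=0$ on all of $[0,\infty)$. The vectors $e_z$, $z_1(0)$ and $z_2(0)$ are then all orthogonal to $a$, and $\xi(0)\notin\varUpsilon_0$.
\end{proof}

\subsection{Local exponential convergence}

The exponential estimate that accompanies the theorem in~\cite{BBC} follows from~(\ref{eq:decay}) in the same way as there. Assume $\beta g_0<\alpha^2$ and $V_0=V(\xi(0))<2g_0^2$, and let $h=e_z^Tz_2$. Then $0\le g_0^2h\le V_0$ at all times, and
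\[
\|Pe_z\|^2=1-(1-h)^2\ge\big(2-V_0/g_0^2\big)h .
\]
Since $V=\frac12\|w\|^2+g_0^2h$, inequality~(\ref{eq:decay}) gives $\dot V\le-\mu V$ with
\[
\mu=\min\big\{2(\alpha-k),\;k(2-V_0/g_0^2)\big\}>0 .
\]
Hence $V(\xi(t))\le V_0e^{-\mu t}$ for all $t\ge0$.

\section{Discussion and conclusion}\label{sec:discussion}

Almost global results for attitude observers usually have two parts. A Lyapunov function first shows that every trajectory approaches an equilibrium. The undesired equilibria are then examined by linearization. This is the scheme of~\cite{BBC} and of Proposition~1 in the preprint version of~\cite{Hua}. The later paper~\cite[Sec.~3.3]{BBCC} returns to the present observer and refers to the same method. Affeldt \emph{et al.}~\cite{Rocq} have formally verified the first part, convergence to one of two equilibria, for the related two-step observer of~\cite{BBCC}.

For the first part, our changes are modest. The function $V$ is due to~\cite{BBC}, where an identity equivalent to~(\ref{eq:identity}) is stated, and a multiple of $w$ already appears in~\cite{Hua}. The reasoning in item~2 is the classical invariance argument~\cite{LaSalle}, written out. The difference of squares shortens the computation of $\dot V$, and reading the equilibria from it makes a separate solution of the equilibrium equations unnecessary.

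The main simplification is in the second part. Carried out in full, the usual argument computes a Jacobian, finds an unstable direction tangent to the state space, and applies the stable or center-stable manifold theorem. It then covers the exceptional initial conditions by countably many backward images of the local manifold. General results of this kind are given by Monz\'on and Potrie~\cite{MP} and, on manifolds, by Geyer \emph{et al.}~\cite[Prop.~2]{Geyer}. Here equations~(\ref{eq:scalar}) and~(\ref{eq:max}) replace all of these steps.

Two classical ideas lie behind this replacement. The sign test~(\ref{eq:max}) is the simplest case of the one-dimensional maximum principle~\cite[Ch.~1]{PW}. The geometric picture comes from the frictionless spherical pendulum, where a motion tending to the upright position has zero vertical angular momentum and hence stays in a vertical plane. For~(\ref{eq:error}), the maximum principle takes the place of that conservation law. We are not aware of an earlier use of this argument for the observer, or of the resulting set $\varUpsilon_0$.

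The proof also covers the limiting gains $\beta g_0=\alpha^2$, which are allowed in~\cite[Sec.~3.3]{BBCC}. In that case~(\ref{eq:decay}) still gives $\dot V\le0$. On a solution with constant $V$ it forces $u\equiv e_z$ or $u\equiv-e_z$. Then $\dot z_2=0$, so $Pw=0$ by~(\ref{eq:short}) and $w=0$ by~(\ref{eq:identity}). Thus $V$ is constant only on the two equilibrium solutions. The gain condition was needed only for this fact and for $\dot V\le0$.

Finally, the argument depends on the fact that all horizontal components of the error solve the same system~(\ref{eq:scalar}), so it is not a general substitute for invariant manifold theory. The condition defining $\varUpsilon_0$ is sufficient for convergence to zero but not necessary. For example, the initialization $z_1(0)=0$ lies outside $\varUpsilon_0$, yet item~3 covers it whenever $\|z_2(0)\|<\sqrt2$, that is, whenever the initial tilt error is less than a right angle.

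\end{document}
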